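\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Pe}{P^{\mathrm{eff}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{Optimal References for Schr\"odinger Bridge Models:\\
Uniqueness at Every Step Budget and the Non-Gaussian Law}
\author{Claude}
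\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a $T$-step Schr\"odinger bridge sampler depends on the covariance
of its reference noise. For independent Gaussian modes with posterior variances
$P_k$, Fallah and Yang found the optimal spectrum
$(2\ln T)^{-1/2}P_k(1+o(1))$ on uniform grids. They left two problems open:
the uniqueness, for general $T$, that makes this proportionality exact, and the
case of non-Gaussian posteriors. We prove uniqueness for every $T\ge2$, among
all covariance matrices. We then determine the asymptotically optimal
reference for smooth log-Lipschitz perturbations of a Gaussian, of any size
and with arbitrary dependence between modes. The optimal terminal KL divergence is
asymptotic to an explicit positive multiple of $\ln T/T^2$. For independent
modes the optimal spectrum is $(2\ln T)^{-1/2}\Pe_k(1+o(1))$, where the
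effective variance $\Pe_k$ is given by a formula and equals $P_k$ in the
Gaussian case. The proof rests on an expansion of the sampler's density that
is uniform over grids and references, including non-commuting ones. As a
consequence, the posterior variances place no restriction on the optimal
color. Even with the exact drift, white noise can beat the best
variance-matched reference by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A bridge model for restoration \cite{i2sb} starts at an observation $x_1$ and
moves toward a sample of the clean signal $x_0$ in $T$ steps. At each step it
replaces the unknown signal by its conditional mean. The randomness lost in
this replacement depends on the reference process, so for finite $T$ some
references are better than others.

The PRISM theory of Fallah and Yang \cite{prism} treats posteriors made of
independent Gaussian modes with variances $P_k$. Its main theorem says that the
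optimal reference variances are $v_k=x^*(T)P_k$, provided that a scalar error
profile has a unique minimizer. On uniform grids they prove
$x^*(T)\sim(2\ln T)^{-1/2}$, and they certify uniqueness for $T\le120$. On real
images they observe that white noise does better than this matched reference.
Their experiments point to non-Gaussian statistics as the cause, and they name
a non-Gaussian theory as the main problem for future work.

We remove the uniqueness hypothesis on uniform grids and develop such a theory.
For a single mode $X$ with posterior density $\pi$ and mean $m$, the quantity
that takes the place of the variance is
\begin{equation}
\Pe=\left(\frac{\E\bigl[((X-m)^2-\tau(X))^2\bigr]}
{\E\bigl[(\pi''(X)/\pi(X))^2\bigr]}\right)^{1/4},
\qquad
\tau(x)=\E\Bigl[\int_0^\infty M(t)^2\dd t\,\Big|\,X=x\Bigr].
\label{eq:peff}
\end{equation}
Here $M(t)$ is the conditional variance of $X$ given $tX+\beta_t$, where
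$\beta$ is an independent Brownian motion. The numerator comes from the steps
near the observation, and the denominator from the steps near the clean signal.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Uniqueness for every $T$ (\S\ref{sec:gauss}).} For a Gaussian
posterior with covariance $P$, the matrix $x^*(T)P$ is the only local optimum on
the uniform grid. This settles the open problem in \cite[Prop.~2]{prism}.
\item \textbf{The terminal law beyond Gaussians (\S\ref{sec:law}).} We expand
the output density and the terminal KL, and prove a lower bound of matching
order. The constants do not depend on the grid or the reference.
\item \textbf{The optimal reference (\S\ref{sec:opt}).} We find the sharp
asymptotics of the optimal KL on uniform grids and locate all global optimizers.
For independent modes, the law of \cite{prism} holds with $\Pe_k$ in place of
$P_k$.
\item \textbf{White noise can win (\S\ref{sec:white}).} Whatever the variances
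$P_k$ are, every color is asymptotically optimal for some posterior, and
matching can lose an unbounded factor. Near a Gaussian, the first correction to
$\Pe/P$ is $5/24$ times the excess kurtosis.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Reference and schedule design.}
The closest work is \cite{prism}. The objective, the scalar $z$-coordinate, the
Gaussian variance deficit and the Gaussian asymptotics are due to that paper.
So is the observation that uniqueness would follow from a variance bound of
$1/12$ at critical points, which is the bound we prove. Sun, Poor and Zhang
\cite{sun} optimize the leading term of the terminal KL of a diffusion model
for Gaussian data. Hurault, Moreau and Peyr\'e \cite{hurault} expand the weak
and Fr\'echet errors for general smooth targets. They derive rules for scalar
schedules from Gaussian data and from small scale-mixture perturbations of it.
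Our results concern the KL divergence and the whole reference covariance, and
the posterior need not be close to Gaussian.

\paragraph{Error bounds for general targets.}
Terminal KL bounds of order $T^{-2}$, up to logarithms, are known for related
diffusion samplers \cite{jain,jiao}, and \cite{jiao} gives a lower bound for a
Gaussian target. Han \cite{han} separates path error from terminal error for
Brownian interpolants. Pang, Shen and Zhang \cite{pang} prove upper bounds for
non-commuting matrix schedules. These works assume less regularity than we do
and track the dimension. Locating an optimal reference requires something
different: the exact leading term for the given target, and a lower bound for
every competing reference.

\paragraph{Tools.}
Viewing an ancestral sampler as a discretized F\"ollmer process is a known idea;
see Koike \cite{koike}. Our weak expansion uses the telescoping method of Talay
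and Tubaro \cite{talay}. Density expansions for the Euler scheme of a fixed
diffusion go back to Bally and Talay \cite{ballytalay}. We need a version that
stays uniform as the reference degenerates, because the optimal reference tends
to zero. To get it we combine a weak estimate with Malliavin regularity, in the
spirit of \cite{bcp}. The observation process in \eqref{eq:peff} is that of
stochastic localization \cite{eldan}.

\section{Reference Design for General Posteriors}

\subsection{Which Posteriors and References Are Covered?}
\label{sec:setup}
Write $X=x_0\in\R^d$, and let $\pi$ be its law given $x_1$. We assume the
following throughout.
\begin{itemize}
\item[(A)] $\pi(\mathrm dx)\propto e^{g(x)}\N(\mu,\Sigma)(\mathrm dx)$, where
$g$ is smooth and $\|\nabla^kg\|_\infty\le L_k<\infty$ for every $k\ge1$. The
vector $\mu$ and the function $g$ may depend measurably on $x_1$. The matrix
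$\Sigma\succ0$ and the bounds $L_k$ do not depend on $x_1$.
\end{itemize}
The $L_k$ may be large, so $\pi$ may be strongly multimodal. For example, take
the prior $\nu*\N(0,S)$ with any compactly supported law $\nu$ and any
$S\succ0$. Its log-density relative to $\N(0,S)$ is the log-Laplace transform
of a compactly supported measure, whose derivatives are bounded. A linear
observation with nondegenerate Gaussian noise changes only the Gaussian factor,
so (A) holds.

A driftless Gaussian reference and a time grid enter only through the
covariances $0=V_0\prec V_1\preceq\dots\preceq V_T=V$ accumulated at the grid
times. These need not commute. The plug-in-mean sampler \cite{i2sb,prism}
starts at $y_T=x_1$ and draws
\begin{equation}
y_{i-1}\sim\N\bigl(\hat x_0+V_{i-1}V_i^{-1}(y_i-\hat x_0),\;
V_{i-1}-V_{i-1}V_i^{-1}V_{i-1}\bigr).
\label{eq:sampler}
\end{equation}
The same recursion with $X$ in place of $\hat x_0$ is the \emph{exact bridge}.
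Let $m_i$ and $M_i$ be the mean and covariance of $X$ given $x_1$ and the exact
bridge state at level $i$. The sampler takes $\hat x_0$ to be $m_i$, evaluated
at its own state. We write $q$ for the law of its output $y_0$ given $x_1$.

The design problem on the uniform grid is to minimize over $V\succ0$
\begin{equation}
\cK_T(V):=\E_{x_1}\KL(q\,\|\,\pi),\qquad\text{with }V_i=(i/T)V .
\label{eq:objective}
\end{equation}
The sampler commutes with invertible affine changes of coordinates, and these
preserve KL. In \emph{normalized coordinates}, where $\mu=0$ and $\Sigma=I$,
put $Z_0=0$ and, for $1\le i\le T$,
\begin{equation}
\begin{gathered}
Z_i=(I+V_i^{-1}-V^{-1})^{-1},\qquad \Delta_i=Z_i-Z_{i-1},\qquad
E_i=\Delta_iZ_i^{-1}\Delta_i,\\
D=\textstyle\sum_iE_i,\qquad \delta=\tr D .
\end{gathered}
\label{eq:Z}
\end{equation}
The matrix $D$ is the matrix version of the variance deficit in \cite{prism}.

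\subsection{Gaussian Posteriors: Uniqueness at Every Step Budget}
\label{sec:gauss}
For one Gaussian mode with $x=v/P$, the deficit on the uniform grid is
\begin{equation}
H_T(x)=\sum_{i=1}^T\frac{(z_i-z_{i-1})^2}{z_i},
\qquad z_i=\frac{ix}{T-i+ix}.
\label{eq:H}
\end{equation}

\begin{theorem}[Unconditional proportionality]
\label{thm:unique}
Let $T\ge2$. The function $H_T$ has exactly one critical point $x^*(T)$ in
$(0,\infty)$. It is strictly decreasing before this point and strictly
increasing after it. If the posterior is Gaussian with covariance $P\succ0$,
then $V=x^*(T)P$ is the global minimizer of $\cK_T$ among positive definite
matrices, and there is no other local minimizer.
\end{theorem}

The proof (App.~\ref{app:unique}) reads the terms of $1-H_T$ as weights on the
points $z_i$. It shows that the mid-ranks of these weights are a convex function
of $z_i$. At a critical point, this forces the weights to have smaller variance
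than the uniform law. Some condition on the grid is necessary, since clustered
grids can have several local minima \cite[Prop.~2]{prism}.

\subsection{Non-Gaussian Posteriors: The Terminal Law}
\label{sec:law}
Write $\langle\cdot,\cdot\rangle$ for the trace pairing of matrices. In
normalized coordinates let $N_i=Z_i^{-1}\Delta_iZ_i^{-1}$, and define, with
expectations over the exact bridge,
\begin{equation}
\Psi(x)=\sum_{i=1}^T\E\Bigl[\bigl\langle N_iM_iN_i,\;
(x-m_i)(x-m_i)^\top-M_i\bigr\rangle\,\Big|\,X=x\Bigr].
\label{eq:Psi}
\end{equation}
For a Gaussian posterior ($g$ constant), $\Psi(x)=x^\top Dx-\tr D$.

\begin{theorem}[Uniform expansion of the terminal law]
\label{thm:law}
There are $c,C,\delta_*>0$, depending only on $d$, $\Sigma$ and $(L_k)$, such
that the following holds for every $x_1$, every $T$ and every reference
$(V_i)$.

(a) $\KL(q\,\|\,\pi)\ge c\,\delta^2$.

(b) If $\delta\le\delta_*$, then $q$ has a continuous density. In normalized
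coordinates $|\Psi(x)|\le C\delta(1+|x|)^2$, and
\[
\Bigl|\frac{q(x)}{\pi(x)}-1+\frac{\Psi(x)}2\Bigr|\le C\delta^{5/4}e^{C|x|},
\qquad
\Bigl|\KL(q\,\|\,\pi)-\frac18\int\Psi^2\dd\pi\Bigr|\le C\delta^{9/4}.
\]
\end{theorem}

The Gaussian deficit therefore fixes the order of the error for every posterior
in (A). In particular, the KL tends to zero along a sequence of references if
and only if $\delta\to0$. Also $\delta\ge\sum_i\tr\Delta_i^2\ge d/T$, while
$V_i=(i/T)^2\Sigma$ gives $\delta\le4d/T$. So the best error over all grids and
references has order exactly $T^{-2}$. The proof is in App.~\ref{app:law}.

\subsection{The Optimal Reference}
\label{sec:opt}
For $U\succ0$, let $m(t)$ and $M(t)$ be the mean and covariance of $X$ given
$x_1$ and $Y_t=tX+U^{1/2}\beta_t$. Here $\beta$ is an independent standard
Brownian motion, so $m(0)$ is the posterior mean. Define
\begin{align}
A_U(x)&=\frac{\langle U,\nabla^2\pi(x)\rangle}{\pi(x)},\label{eq:A}\\
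B_U(x)&=(x-m(0))^\top U^{-1}(x-m(0))
-\E\Bigl[\int_0^\infty\tr\bigl((U^{-1}M(t))^2\bigr)\dd t\,\Big|\,X=x\Bigr],
\label{eq:B}\\
J(U)&=\tfrac18\,\|A_U+B_U\|_2^2,\qquad\qquad \chi_T=(2\ln T)^{-1/2}.
\label{eq:J}
\end{align}
The norm $\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle_2$ refer to the
joint law of $(X,x_1)$. These definitions are affine invariant when $U$
transforms as a covariance. A change of time gives $A_{aU}=aA_U$ and
$B_{aU}=B_U/a$ for $a>0$.

A \emph{design cone} is a nonempty, relatively closed set of positive definite
matrices that is invariant under positive scaling. Examples are the set of all
references, the diagonal references, and the multiples of one fixed color.

\begin{theorem}[Optimal reference for a non-Gaussian posterior]
\label{thm:main}
(a) As $T\to\infty$, uniformly for $U$ in compact sets of positive definite
matrices,
\[
\cK_T(\chi_TU)=\frac{\ln T}{2T^2}\bigl(J(U)+O(\chi_T)\bigr).
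\]
The function $J$ is continuous, and $J(U)\ge c\,(\tr U+\tr U^{-1})^2$ for some
$c>0$.

(b) Let $\mathcal C$ be a design cone and $J^*=\min_{\mathcal C}J>0$. For large
$T$, the objective $\cK_T$ attains its minimum on $\mathcal C$, and
\[
\min_{\mathcal C}\cK_T=\frac{\ln T}{2T^2}\bigl(J^*+O(\chi_T)\bigr).
\]
Every global minimizer $V_T^*$ satisfies $J(V_T^*/\chi_T)\le J^*+O(\chi_T)$. The
distance from $V_T^*/\chi_T$ to the set of minimizers of $J$ on $\mathcal C$
tends to zero.
\end{theorem}

For independent modes the limiting problem has a unique explicit solution.

\begin{corollary}[The effective-variance law]
\label{cor:modes}
Suppose that $\pi=\bigotimes_k\pi_k$ for every $x_1$. Let $A_k$ and $B_k$ be the
functions \eqref{eq:A} and \eqref{eq:B} of $\pi_k$ at $U=1$. Put
$\Pe_k=(\|B_k\|_2/\|A_k\|_2)^{1/2}$, which is \eqref{eq:peff}. Then
$0<\Pe_k<\infty$. Every optimal diagonal reference satisfies
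\[
v_k^*=(2\ln T)^{-1/2}\,\Pe_k\,\bigl(1+O((\ln T)^{-1/4})\bigr),
\]
and its error is
\[
\frac{\ln T}{8T^2}\Bigl(\sum_k\bigl(\|A_k\|_2\|B_k\|_2
+\langle A_k,B_k\rangle_2\bigr)+O(\chi_T)\Bigr).
\]
\end{corollary}

For $\pi_k=\N(0,P_k)$ we have $A_k=(x^2-P_k)/P_k^2$ and $B_k=x^2-P_k$. Hence
$\Pe_k=P_k$, and the mode contributes $\ln T/(2T^2)$. This special case is
\cite[Prop.~1]{prism}. The proofs are in App.~\ref{app:opt}.

\subsection{When White Noise Beats the Matched Reference}
\label{sec:white}
In this subsection the posterior does not depend on $x_1$. This is the case, for
instance, on modes that the sensor erases.

\begin{proposition}[Variances do not determine the color]
\label{prop:white}
(a) Let $P_1,\dots,P_d$ and $s_1,\dots,s_d$ be positive numbers. There is a
product posterior satisfying (A) whose variances are $P_k$ and whose effective
variances are proportional to $s_k$.

(b) For every $K$ there is a product posterior on $\R^2$ satisfying (A) such
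that
\[
\lim_{T\to\infty}
\frac{\min_{a>0}\cK_T(aI)}{\min_{V\text{ diagonal}}\cK_T(V)}=1,
\qquad
\lim_{T\to\infty}
\frac{\min_{a>0}\cK_T(a\Cov(\pi))}{\min_{a>0}\cK_T(aI)}>K .
\]
\end{proposition}

Each mode in these examples is a mixture of at most two Gaussians. So
non-Gaussian marginals alone can reverse the ranking of white and matched
references, with no learning error and no coupling between modes.

\begin{proposition}[The kurtosis correction]
\label{prop:kurtosis}
Let $d=1$ and $\pi\propto e^{\varepsilon G}\N(0,1)$, where all derivatives of $G$
of order at least one are bounded. Let $P$ and $\kappa$ be the variance and
the excess kurtosis of $\pi$. As $\varepsilon\to0$,
\[
\Pe=P\bigl(1+\tfrac5{24}\kappa+O(\varepsilon^2)\bigr).
\]
\end{proposition}

To first order, a mode with positive excess kurtosis should receive more noise
than its variance suggests, and skewness has no effect. Both propositions are
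proved in App.~\ref{app:white}.

\section{Conclusion}
On uniform grids, variance matching is the unique optimum for Gaussian
posteriors at every step budget $T\ge2$. For the posteriors in (A), the noise
scale $(2\ln T)^{-1/2}$ and the error rate $\ln T/T^2$ persist, but the color
is determined by $J$. Our results assume the exact drift. Assumption (A)
excludes heavy tails, our constants depend on the dimension, and the remainder
in Theorem~\ref{thm:main} decays only logarithmically. We do not know whether
$J$ always has a unique minimizer over the full cone.
Proposition~\ref{prop:white} proves that the mechanism proposed in
\cite{prism} can produce an inversion. It makes no claim about the image metrics
measured there.

\section{Appendix}

\subsection{Overview}
\label{app:overview}
We condition on $x_1$ and use normalized coordinates, except in the proof of
Corollary~\ref{cor:modes} and in App.~\ref{app:white}. Thus $\pi=e^g\gamma$,
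where $\gamma=\N(0,I)$ and $\int e^g\dd\gamma=1$. We identify laws with their
densities. The vectors $\xi,\xi_1,\xi_2,\dots$ are independent standard
Gaussians. Constants $c,C>0$ may change from line to line. They depend only on
$d$, $\Sigma$, $(L_k)$ and the order of differentiation in use. For matrices,
$\|\cdot\|$ is the operator norm. We use three standard facts.
\begin{itemize}
\item[(S1)] \emph{Gaussian divergence} \cite[Prop.~1.5.7]{nualart}. On $\R^N$
with the standard Gaussian measure, let
$\|G\|_{k,2}^2=\sum_{j\le k}\E|\nabla^jG|_{\mathrm{HS}}^2$ and
$\nabla^*u=\xi\cdot u-\operatorname{div}u$. For smooth $G,u$ with finite norms,
$\E[\nabla G\cdot u]=\E[G\,\nabla^*u]$ and
$\|\nabla^*u\|_{k,2}\le C_k\|u\|_{k+1,2}$, with $C_k$ independent of $N$.
\item[(S2)] \emph{Filtering equation} \cite[Ch.~8]{liptser}. In the notation of
\S\ref{sec:opt}, $\mathrm dm(t)=M(t)U^{-1}(\mathrm dY_t-m(t)\dd t)$.
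\item[(S3)] \emph{Relative entropy.} $\KL(q\,\|\,\pi)$ is weakly lower
semicontinuous in $q$, and it is at least $\int(\sqrt q-\sqrt\pi)^2$. By
Cauchy--Schwarz, for real $f$,
$|q(f)-\pi(f)|^2\le2\,(q(f^2)+\pi(f^2))\,\KL(q\,\|\,\pi)$.
\end{itemize}

\subsection{Proofs for Section~\ref{sec:setup} (Reduction)}
\label{app:reduction}
We have $0=Z_0\prec Z_1\preceq\dots\preceq Z_T=I$. Put $\delta_i=\tr E_i$ and
\[
\Gamma_i:=\Delta_i-E_i=Z_{i-1}-Z_{i-1}Z_i^{-1}Z_{i-1}\succeq0 .
\]
Then
\begin{equation}
\Delta_i^2\preceq E_i\preceq\Delta_i,\qquad \|\Delta_i\|\le\delta_i^{1/2},
\qquad \textstyle\sum_i\|\Delta_i\|\le d,\qquad \delta\le d .
\label{eq:basic}
\end{equation}
For $0\preceq Z\preceq I$ define $g_Z$ by $e^{g_Z}=e^g*\N(0,Z)$, and write
$g_i=g_{Z_i}$. Each ratio $\partial^\alpha e^{g_Z}/e^{g_Z}$ is a weighted average
of the bounded function $\partial^\alpha e^g/e^g$. So all derivatives of $g_Z$
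of order at least one are bounded, uniformly in $Z$. By the heat equation, the
derivative of $g_Z$ along a segment with direction $\dot Z$ is
$\frac12\langle\dot Z,\nabla^2g_Z+\nabla g_Z\nabla g_Z^\top\rangle$. Hence
\begin{equation}
\|\partial^\alpha(g_Z-g_{Z'})\|_\infty\le C\|Z-Z'\|
\qquad(|\alpha|\ge0).
\label{eq:gLip}
\end{equation}
Since $g_I(0)=0$, this also gives $|g(x)|\le C(1+|x|)$. For $Z\preceq Z'$ define
\[
\cP_{Z',Z}\,\phi=e^{-g_{Z'}}\bigl[(\phi e^{g_Z})*\N(0,Z'-Z)\bigr].
\]
These operators satisfy $\cP_{Z'',Z'}\cP_{Z',Z}=\cP_{Z'',Z}$.

\begin{lemma}[The sampler in $Z$-coordinates]
\label{lem:reduction}
Put $w_0=y_0$, and $w_i=Z_i(V_i^{-1}y_i-V^{-1}x_1)$ for $i\ge1$. Define $W_i$ in
the same way from the exact bridge. Then $w_T=W_T=0$, $W_0=X$, and
\begin{align}
w_{i-1}&=w_i+\Delta_i\nabla g_i(w_i)+\Gamma_i^{1/2}\xi_i,\label{eq:w}\\
W_{i-1}&=W_i+\Delta_iZ_i^{-1}(X-W_i)+\Gamma_i^{1/2}\xi_i.\label{eq:W}
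\end{align}
The chain $W_T,\dots,W_0$ is Markov, with transition operator $\cP_{Z_j,Z_i}$
from level $j$ to level $i<j$. Given $X$, we have
$W_i\sim\N((I-Z_i)X,Z_i-Z_i^2)$. Given $W_i=w$, the law of $X$ is proportional
to $e^g\N(w,Z_i)$, and
\begin{equation}
m_i=w+Z_i\nabla g_i(w),\qquad M_i=Z_i+Z_i\nabla^2g_i(w)Z_i .
\label{eq:tweedie}
\end{equation}
\end{lemma}

\begin{proof}
For $i\ge2$, multiplying \eqref{eq:sampler} by $V_{i-1}^{-1}$ gives
$Z_{i-1}^{-1}w_{i-1}\sim\N(Z_i^{-1}w_i+\Lambda\hat x_0,\Lambda)$, where
$\Lambda=V_{i-1}^{-1}-V_i^{-1}=Z_{i-1}^{-1}-Z_i^{-1}$. We have
$Z_{i-1}\Lambda=\Delta_iZ_i^{-1}$ and $Z_{i-1}\Lambda Z_{i-1}=\Gamma_i$.
Therefore
\[
w_{i-1}=w_i+\Delta_iZ_i^{-1}(\hat x_0-w_i)+\Gamma_i^{1/2}\xi_i .
\]
For $i=1$ this reads $w_0=\hat x_0$, which is also correct. Taking
$\hat x_0=X$ gives \eqref{eq:W}.

Suppose first that $g=0$. Assume inductively that $X-W_i\sim\N(0,Z_i)$ is
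independent of $W_T,\dots,W_i$. By \eqref{eq:W}, the increment $W_{i-1}-W_i$ has
covariance $E_i+\Gamma_i=\Delta_i$, and its covariance with $X-W_i$ is also
$\Delta_i$. It is therefore independent of $X-W_{i-1}\sim\N(0,Z_{i-1})$. So $W$
is a random walk with independent $\N(0,\Delta_i)$ increments, and Gaussian
conditioning gives the law of $W_i$ given $X$.

The law of the path given $X$ does not depend on $g$. For general $g$, the path
law is thus the random walk law multiplied by $e^{g(W_0)}$. This gives the
transition operators and the law of $X$ given $W_i$. Differentiating $g_i$
twice gives \eqref{eq:tweedie}, and taking $\hat x_0=m_i$ gives \eqref{eq:w}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gauss} (Uniqueness)}
\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\textbf{Step 1 (critical points).} Put $\psi_i=T-i+ix$ and $c_i=i/(i+1)$. Then
\begin{equation}
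z_{i+1}-z_i=\frac{Tx}{\psi_i\psi_{i+1}}.
\label{eq:dz}
\end{equation}
These increments sum to one, so
\[
u(x):=1-H_T(x)=\sum_{i=0}^{T-1}\frac{z_i(z_{i+1}-z_i)}{z_{i+1}}
=\sum_{i=0}^{T-1}p_i,\qquad p_i=c_i\frac{Tx}{\psi_i^2}.
\]
Thus $u>0$, and $u\to0$ as $x\to0$ or $x\to\infty$. Let a dot denote
$x\,\mathrm d/\mathrm dx$. We have $\dot z_i=z_i(1-z_i)$ and
$\dot p_i=p_i(1-2z_i)$. With $\bar p_i=p_i/u$, this gives
\[
\dot u=u\sum_i\bar p_i(1-2z_i),\qquad
\ddot u=u\sum_i\bar p_i(1-6z_i+6z_i^2).
\]
At a critical point $\sum_i\bar p_iz_i=\frac12$. There, $\ddot u<0$ is equivalent
to $\sum_i\bar p_iz_i^2<\frac13$.

\textbf{Step 2 (convexity of the mid-ranks).} Cut $[0,1]$ into consecutive
intervals of lengths $\bar p_0=0,\bar p_1,\dots,\bar p_{T-1}$. Let
$r_0=0,r_1,\dots,r_{T-1}$ be their midpoints. The midpoint rule is exact for
$\int_0^1s\dd s$ and strictly underestimates $\int_0^1s^2\dd s$. Hence
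\begin{equation}
\sum_i\bar p_ir_i=\tfrac12,\qquad\sum_i\bar p_ir_i^2<\tfrac13 .
\label{eq:mid}
\end{equation}
For $0\le i\le T-2$, equation \eqref{eq:dz} gives
\begin{equation}
2u\,\frac{r_{i+1}-r_i}{z_{i+1}-z_i}
=\frac{c_i}{\vartheta_i}+c_{i+1}\vartheta_i,
\qquad\vartheta_i=\frac{\psi_i}{\psi_{i+1}} .
\label{eq:slope}
\end{equation}
We claim that \eqref{eq:slope} is nondecreasing in $i$.

If $x\le1$, then $\vartheta_i=1+(1-x)/\psi_{i+1}$ is at least one and is
nondecreasing in $i$. The expression $c_i/\vartheta+c_{i+1}\vartheta$ increases
in $\vartheta\ge1$, because $c_{i+1}>c_i$. For fixed $\vartheta$ it increases in
$i$. So the claim holds.

If $x>1$, put $a=T/(x-1)>0$, so that $\vartheta_i=(i+a)/(i+1+a)$. Then
$c_{i+1}\vartheta_i$ is a product of positive increasing sequences. The term
$c_i/\vartheta_i=1-a/((i+1)(i+a))$ is increasing as well. So the claim holds
here too.

The points $(z_i,r_i)$ therefore lie on a convex graph that starts at $(0,0)$.
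Consequently $r_i/z_i$ is nondecreasing for $1\le i\le T-1$.

\textbf{Step 3 (comparison).} At a critical point,
$\sum_i\bar p_i(r_i-z_i)=0$ by \eqref{eq:mid}. So there is a first index
$j\ge1$ with $r_j\ge z_j$. By Step~2, $r_i\le z_i$ for $i<j$ and $r_i\ge z_i$
for $i\ge j$. Since $r_i+z_i$ increases with $i$,
\[
\sum_i\bar p_i(r_i^2-z_i^2)
=\sum_i\bar p_i(r_i-z_i)\bigl(r_i+z_i-r_j-z_j\bigr)\ge0 .
\]
By \eqref{eq:mid}, $\sum_i\bar p_iz_i^2<\frac13$. So every critical point of
$u$ is a strict local maximum. Two of them would enclose a local minimum, so
there is at most one. One exists because $u>0$ tends to zero at both ends.

\textbf{Step 4 (matrices).} For a Gaussian posterior take $\Sigma=P$ and $g=0$.
By \eqref{eq:w}, $q=\N(0,I-D)$. Let $\lambda_k$ be the eigenvalues of the
normalized reference $P^{-1/2}VP^{-1/2}$. All $Z_i$ are functions of this
matrix, so $D$ has eigenvalues $H_T(\lambda_k)$. Hence
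\[
\cK_T(V)=\tfrac12\sum_k\bigl(-H_T(\lambda_k)-\ln(1-H_T(\lambda_k))\bigr).
\]
Each summand is strictly increasing in $H_T(\lambda_k)\in(0,1)$. The sum is
minimal when every $\lambda_k$ equals $x^*(T)$. If some $\lambda_k$ differs from
$x^*(T)$, then moving it toward $x^*(T)$ strictly lowers the sum.
\end{proof}

\subsection{Proofs for Section~\ref{sec:law} (Terminal Law)}
\label{app:law}
We first rewrite $\Psi$ in a form that is regular at $Z=0$. We then expand the
Laplace transform of $q$ at complex arguments, prove that it decays, and invert
it.

\subsubsection{A regular formula for $\Psi$}
For $0\preceq Z\preceq I$ put
\[
W_Z=(I-Z)X+(Z-Z^2)^{1/2}\xi,\qquad
\Pi_Z\phi(x)=\E[\phi(W_Z)\mid X=x],\qquad f_Z=\cP_{Z,0}f .
\]
As in Lemma~\ref{lem:reduction}, $W_Z$ has law $e^{g_Z}\N(0,I-Z)$, and
$f_Z(W_Z)=\E[f(X)\mid W_Z]$. Let $\cE$ be a field of symmetric matrices on
$\R^d$ that is bounded together with all its derivatives. Define
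\begin{equation}
\begin{split}
\cS_Z\cE={}&\frac1\gamma\sum_{a,b}\partial_a\partial_b(\gamma\,\Pi_Z\cE_{ab})
+\frac2\gamma\operatorname{div}\bigl(\gamma\,\Pi_Z(\cE\nabla g_Z)\bigr)\\
&+\Pi_Z\langle\cE,\nabla g_Z\nabla g_Z^\top-\nabla^2g_Z\rangle .
\end{split}
\label{eq:S}
\end{equation}

\begin{lemma}[Duality and regularity]
\label{lem:dual}
If $f$ is smooth and $f$ and its derivatives grow at most exponentially, then
\begin{equation}
\E\,\langle\cE,\nabla^2f_Z\rangle(W_Z)=\int f\,\cS_Z\cE\dd\pi .
\label{eq:dual}
\end{equation}
Moreover,
\begin{align}
|\partial^\alpha\cS_Z\cE(x)|&\le C(1+|x|)^2\|\cE\|_{C^{|\alpha|+2}},
\label{eq:Sbound}\\
|\cS_Z\cE(x)-\cS_{Z'}\cE(x)|&\le C(1+|x|)^3\|Z-Z'\|^{1/2}\|\cE\|_{C^3}.
\label{eq:Sholder}
\end{align}
\end{lemma}

\begin{proof}
Put $F=fe^g$ and $\tilde F=F*\N(0,Z)$, so that $f_Z=e^{-g_Z}\tilde F$. Then
\[
e^{g_Z}\langle\cE,\nabla^2f_Z\rangle=\langle\cE,\nabla^2\tilde F\rangle
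-2(\cE\nabla g_Z)\cdot\nabla\tilde F
+\langle\cE,\nabla g_Z\nabla g_Z^\top-\nabla^2g_Z\rangle\tilde F .
\]
Integrate this against $\N(0,I-Z)$. Gaussian conditioning gives
$\int\phi\,\partial^\alpha\tilde F\dd\N(0,I-Z)
=\int(\Pi_Z\phi)\,\partial^\alpha F\dd\gamma$. Integrating by parts and using
$F\gamma=f\pi$ proves \eqref{eq:dual}.

Next, $\Pi_Z\phi(x)=\E\,\phi((I-Z)x+(Z-Z^2)^{1/2}\xi)$. So $\Pi_Z$ is bounded
on each $C^k$, uniformly in $Z$, and \eqref{eq:Sbound} follows. The matrix
square root is $\frac12$-H\"older. Hence for $|\alpha|\le2$,
\[
|\partial^\alpha(\Pi_Z\phi-\Pi_{Z'}\phi)(x)|
\le C(1+|x|)\|Z-Z'\|^{1/2}\|\phi\|_{C^3}.
\]
Together with \eqref{eq:gLip}, this proves \eqref{eq:Sholder}.
\end{proof}

For $Z\succ0$, let $m$ and $M$ be the mean and covariance of $X$ given $W_Z$.
Differentiating the conditional density twice gives
\[
\nabla^2f_Z(W_Z)=Z^{-1}\,\E\bigl[f(X)\bigl((X-m)(X-m)^\top-M\bigr)
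\bigm|W_Z\bigr]\,Z^{-1}.
\]
So \eqref{eq:dual} and continuity in $x$ imply
\begin{equation}
\cS_Z\cE(x)=\E\bigl[\langle Z^{-1}\cE(W_Z)Z^{-1},\,
(x-m)(x-m)^\top-M\rangle\bigm|X=x\bigr].
\label{eq:Sprob}
\end{equation}
The covariance that the sampler discards at step $i$ is
\begin{equation}
\cE_i:=\Delta_iZ_i^{-1}M_iZ_i^{-1}\Delta_i=E_i+\Delta_i\nabla^2g_i\,\Delta_i,
\qquad\|\cE_i\|_{C^k}\le C\delta_i .
\label{eq:Ei}
\end{equation}
By \eqref{eq:Sprob} and \eqref{eq:Sbound},
\begin{equation}
\Psi=\sum_i\cS_{Z_i}\cE_i,\qquad
|\partial^\alpha\Psi(x)|\le C\delta(1+|x|)^2 .
\label{eq:PsiS}
\end{equation}

\subsubsection{The Laplace transform}
Fix $\zeta=\theta+\ii\omega$ with $\theta,\omega\in\R^d$, and let
$f(x)=e^{\zeta\cdot x}$. We write $a\lesssim b$ for $a\le Ce^{C|\theta|}b$. If
$\|R\|\le1$, then shifting $\xi$ by $R^\top\theta$ shows that
\begin{equation}
\E\,e^{C|\xi|+\theta\cdot R\xi}\lesssim e^{\theta^\top RR^\top\theta/2}.
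\label{eq:tilt}
\end{equation}
By \eqref{eq:w} and \eqref{eq:basic},
\begin{equation}
w_i=b_i+\sum_{j>i}\Gamma_j^{1/2}\xi_j,\qquad
b_i=\sum_{j>i}\Delta_j\nabla g_j(w_j),\qquad|b_i|\le C .
\label{eq:split}
\end{equation}
The Gaussian sum has covariance at most $I-Z_i$. For $i=0$ its covariance is
$I-D$.

\begin{lemma}[Weak expansion]
\label{lem:weak}
For every reference,
\[
\bigl|q(f)-\pi(f)+\tfrac12\pi(f\Psi)\bigr|
\lesssim\delta^{3/2}(1+|\omega|)^4e^{|\theta|^2/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (weighted norms).} Put
\[
[\phi]_{k,Z}=\max_{|\alpha|\le k}\,\sup_w\,
|\partial^\alpha\phi(w)|\,e^{-\theta\cdot w-\theta^\top Z\theta/2}.
\]
This quantity is nonincreasing in $Z$. With $R=(Z'-Z)^{1/2}$ we have
\[
\cP_{Z',Z}\phi(w)=\E\bigl[\phi(w+R\xi)\,e^{g_Z(w+R\xi)-g_{Z'}(w)}\bigr].
\]
By \eqref{eq:gLip}, the exponential factor and its $w$-derivatives are at most
$Ce^{C|\xi|}$ in absolute value. So \eqref{eq:tilt} and \eqref{eq:split} give
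\begin{equation}
[\cP_{Z',Z}\phi]_{k,Z'}\lesssim[\phi]_{k,Z},\qquad
\E|\phi(w_i)|\lesssim e^{|\theta|^2/2}[\phi]_{0,Z_i}.
\label{eq:stab}
\end{equation}

\textbf{Step 2 (one step).} Let $\cP_i=\cP_{Z_i,Z_{i-1}}$, and let $\cQ_i$ be the
transition operator of \eqref{eq:w}. Put $\bar\phi=\phi*\N(0,\Gamma_i)$. Since
$Z_{i-1}+\Gamma_i=Z_i-E_i$, we have
$[\bar\phi]_{k,Z_i-E_i}\le[\phi]_{k,Z_{i-1}}$. With
$y=w+\Delta_i\nabla g_i(w)$, Lemma~\ref{lem:reduction} gives
\[
\cQ_i\phi(w)=\bar\phi(y),\qquad\cP_i\phi(w)=\E\,\bar\phi(y+\eta),
\]
where $\eta=\Delta_iZ_i^{-1}(X-m_i)$ is drawn conditionally on $W_i=w$. This
vector is centered and has covariance $\cE_i(w)$. Write
\begin{equation}
\eta=R_i\xi'-\Delta_i\nabla g_i(w),\qquad R_i=\Delta_iZ_i^{-1/2},\qquad
\xi'=Z_i^{-1/2}(X-w).
\label{eq:eta}
\end{equation}
Then $R_iR_i^\top=E_i$. The density of $\xi'$ relative to $\gamma$ at a point
$\xi$ is $\exp(g(w+Z_i^{1/2}\xi)-g_i(w))$, which lies between $ce^{-C|\xi|}$ and
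$Ce^{C|\xi|}$. Also $|\eta|\le C\delta_i^{1/2}(1+|\xi'|)$. By \eqref{eq:tilt},
\[
\E\,|\eta|^ne^{s\theta\cdot\eta}\lesssim\delta_i^{n/2}e^{\theta^\top E_i\theta/2}
\qquad(0\le s\le1,\ n=2,3).
\]
Taylor's formula with integral remainder now gives
\begin{align}
[\cP_i\phi-\cQ_i\phi]_{0,Z_i}&\lesssim\delta_i\,[\phi]_{2,Z_{i-1}},
\label{eq:one1}\\
\bigl[\cP_i\phi-\cQ_i\phi-\tfrac12\langle\cE_i,\cQ_i\nabla^2\phi\rangle
\bigr]_{0,Z_i}&\lesssim\delta_i^{3/2}[\phi]_{3,Z_{i-1}}.\notag
\end{align}
We also have
\[
[\cQ_i\nabla^2\phi-\nabla^2\phi]_{0,Z_i}
+[\nabla^2\cP_i\phi-\nabla^2\phi]_{0,Z_i}
\lesssim\|\Delta_i\|\,[\phi]_{4,Z_{i-1}} .
\]
For the first term, differentiate
$\E\nabla^2\phi(w+s\Delta_i\nabla g_i(w)+\sqrt s\,\Gamma_i^{1/2}\xi)$ in
$s\in[0,1]$ by the heat equation, and use $\Gamma_i\preceq\Delta_i$. For the
second, let $\tilde Z_s=Z_{i-1}+s\Delta_i$ and
$\phi_s=\cP_{\tilde Z_s,Z_{i-1}}\phi$. The heat equation gives
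\[
\partial_s\phi_s=\tfrac12\langle\Delta_i,\nabla^2\phi_s\rangle
+\nabla g_{\tilde Z_s}^\top\Delta_i\nabla\phi_s .
\]
Differentiate this twice in $w$ and apply \eqref{eq:stab}. Combining these
bounds with \eqref{eq:basic} and \eqref{eq:Ei}, we obtain
\begin{equation}
\bigl[\cP_i\phi-\cQ_i\phi-\tfrac12\langle\cE_i,\nabla^2\cP_i\phi\rangle
\bigr]_{0,Z_i}\lesssim\delta_i^{3/2}[\phi]_{4,Z_{i-1}} .
\label{eq:one2}
\end{equation}

\textbf{Step 3 (telescoping twice).} Fix a level $i$, and put
$\phi_j=\cP_{Z_j,Z_i}\phi$ for $j\ge i$. Then
\begin{equation}
\E\phi(W_i)-\E\phi(w_i)
=\sum_{j>i}\E\bigl[(\cP_j\phi_{j-1}-\cQ_j\phi_{j-1})(w_j)\bigr].
\label{eq:tele}
\end{equation}
Each $\phi_{j-1}$ is bounded by a single use of \eqref{eq:stab}, so constants
do not accumulate over steps. By \eqref{eq:one1},
\begin{equation}
|\E\phi(W_i)-\E\phi(w_i)|\lesssim\delta\,e^{|\theta|^2/2}[\phi]_{2,Z_i}.
\label{eq:first}
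\end{equation}
Now use \eqref{eq:tele} with $i=0$ and $\phi=f$. Put
$h_j=\langle\cE_j,\nabla^2f_{Z_j}\rangle$. By \eqref{eq:one2} and
$\sum_j\delta_j^{3/2}\le\delta^{3/2}$,
\[
\Bigl|\pi(f)-q(f)-\tfrac12\sum_j\E\,h_j(w_j)\Bigr|
\lesssim\delta^{3/2}e^{|\theta|^2/2}[f]_{4,0}.
\]
We have $[h_j]_{2,Z_j}\lesssim\delta_j[f]_{4,0}$. By \eqref{eq:first},
replacing each $w_j$ by $W_j$ changes the sum by
$\lesssim\delta^2e^{|\theta|^2/2}[f]_{4,0}$, and $\delta^2\le\sqrt d\,\delta^{3/2}$.
Finally, $\sum_j\E\,h_j(W_j)=\pi(f\Psi)$ by \eqref{eq:dual} and
\eqref{eq:PsiS}, and $[f]_{4,0}\lesssim(1+|\omega|)^4$.
\end{proof}

\begin{lemma}[Decay at high frequency]
\label{lem:decay}
There is $\delta_*>0$ such that, if $\delta\le\delta_*$, then for every $n$,
$|q(f)|\lesssim(1+|\omega|)^{-n}e^{|\theta|^2/2}$, with constants depending
on $n$.
\end{lemma}

\begin{proof}
Regard $w_i$ and $b_i$ as smooth functions of
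$(\xi_1,\dots,\xi_T)\in\R^{dT}$. In Steps 1 and 2 all bounds hold at every point
of $\R^{dT}$, and derivatives are measured in Hilbert--Schmidt norm.

\textbf{Step 1 (bounded derivatives).} The Gaussian sum in \eqref{eq:split} is
linear, and its gradient has norm at most $\sqrt d$. Suppose that the
derivatives of orders $1,\dots,k-1$ of all $w_j$ are bounded by $C$. The
Hilbert--Schmidt norm is multiplicative on tensor products. So the chain rule
gives
\[
|\nabla_\xi^kw_i|\le\sqrt d+C\sum_{j>i}\|\Delta_j\|\,(1+|\nabla_\xi^kw_j|).
\]
By the discrete Gr\"onwall inequality and \eqref{eq:basic},
$|\nabla_\xi^kw_i|\le C$. By induction, this holds for all $k\ge1$, and so does
$|\nabla_\xi^kb_0|\le C$.

\textbf{Step 2 (nondegeneracy).} Let
$\Omega=(\nabla_\xi w_0)(\nabla_\xi w_0)^\top\in\R^{d\times d}$. Fix a unit vector
$e_0$ and define $e_i=(I+\nabla^2g_i(w_i)\Delta_i)e_{i-1}$. Then $|e_i|\le C$,
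and the chain rule applied to \eqref{eq:w} gives
\[
e_0^\top\Omega\,e_0=\sum_ie_{i-1}^\top\Gamma_ie_{i-1}\ge Q-C\delta,
\qquad Q:=\sum_ie_{i-1}^\top\Delta_ie_{i-1}.
\]
By Cauchy--Schwarz,
\[
|e_i-e_0|\le C\sum_j\|\Delta_j\|^{1/2}(e_{j-1}^\top\Delta_je_{j-1})^{1/2}
\le C\sqrt{dQ}.
\]
Since $\sum_i\Delta_i=I$,
\[
1=\sum_ie_0^\top\Delta_ie_0\le2Q+2d\max_i|e_i-e_0|^2\le CQ .
\]
So $\Omega\succeq cI$ if $\delta_*$ is small enough.

\textbf{Step 3 (integration by parts).} Shift each $\xi_j$ by
$\Gamma_j^{1/2}\theta$. Let $F$ and $G$ be $w_0$ and $e^{\theta\cdot b_0}$,
evaluated at the shifted noise. By \eqref{eq:split},
\[
q(f)=e^{\theta^\top(I-D)\theta/2}\,\E[e^{\ii\omega\cdot F}G].
\]
The pointwise bounds above survive the shift, and $\|G\|_{n,2}\lesssim1$. With
$\Omega$ also evaluated at the shifted noise, put
$u_a=\sum_b(\Omega^{-1})_{ab}\nabla_\xi F_b$. These vector fields are bounded
together with all their derivatives. Moreover $\nabla_\xi F_b\cdot u_a$ equals
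one if $a=b$ and zero otherwise. By (S1),
\[
\ii\omega_a\,\E[e^{\ii\omega\cdot F}G]=\E[e^{\ii\omega\cdot F}\,\nabla^*(Gu_a)],
\qquad\|\nabla^*(Gu_a)\|_{k,2}\le C\|G\|_{k+1,2}.
\]
Iterating $n$ times gives $|\omega_a|^n\,|\E[e^{\ii\omega\cdot F}G]|\lesssim1$
for every $a$ and every $n\ge0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
\textbf{(b)} Consider the signed measure $\varrho=q-\pi+\frac12\Psi\pi$. By
\eqref{eq:PsiS}, each derivative of the densities $\pi$ and $\Psi\pi$ is bounded
by $Ce^{C|x|}\gamma(x)$. Integration by parts and \eqref{eq:tilt} show that
$\pi(f)$ and $\pi(f\Psi)$ obey the same decay bound as $q(f)$.
Lemmas~\ref{lem:weak} and~\ref{lem:decay} therefore give
\[
|\varrho(f)|\lesssim e^{|\theta|^2/2}
\min\bigl\{\delta^{3/2}(1+|\omega|)^4,\ (1+|\omega|)^{-n}\bigr\}.
\]
Take $n=6d+26$, and bound the minimum by the geometric mean with weights
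$\frac56$ and $\frac16$. Then
\[
|\varrho(f)|\lesssim\delta^{5/4}(1+|\omega|)^{-d-1}e^{|\theta|^2/2}.
\]
This is integrable in $\omega$. By Fourier inversion, $\varrho$ has a continuous
density, and for all $x$ and $\theta$,
\[
e^{\theta\cdot x}|\varrho(x)|\le C\delta^{5/4}e^{|\theta|^2/2+C|\theta|}.
\]
Choose $\theta=x$ and use $\pi(x)\ge ce^{-|x|^2/2-C|x|}$. This proves the density
expansion.

Put $h=q/\pi-1$. Then $\int h\dd\pi=0$ and $|h(x)|\le C\delta e^{C|x|}$. For all
real $h\ge-1$ we have $|(1+h)\ln(1+h)-h-h^2/2|\le|h|^3$. Since $\pi$ integrates
every $e^{C|x|}$,
\[
\KL(q\,\|\,\pi)=\tfrac12\int h^2\dd\pi+O(\delta^3)
=\tfrac18\int\Psi^2\dd\pi+O(\delta^{9/4}).
\]

\textbf{(a)} Take $\omega=0$, and let $\theta$ be a top eigenvector of $D$ of
length $r$. Then $\theta^\top D\theta\ge r^2\delta/d$. We have
\[
f_{Z_i}(w)=\exp\bigl(\theta\cdot w+\tfrac12\theta^\top Z_i\theta
+g_i(w+Z_i\theta)-g_i(w)\bigr).
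\]
So $\nabla\ln f_{Z_i}-\theta$ and $\nabla^2\ln f_{Z_i}$ are bounded
independently of $r$. The density of $\xi'$ in \eqref{eq:eta} is bounded below
on the unit ball. Thus $\Cov(\xi')\succeq cI$, and $\cE_i\succeq cE_i$. With
\eqref{eq:Ei}, this gives
\[
\langle\cE_i,\nabla^2f_{Z_i}\rangle
\ge f_{Z_i}\,(c\,\theta^\top E_i\theta-C\delta_i).
\]
Since $\E f_{Z_i}(W_i)=\pi(f)$, summing and using \eqref{eq:dual} yields
\[
\pi(f\Psi)\ge\pi(f)\,(cr^2/d-C)\,\delta,\qquad
\pi(f)=e^{r^2/2+g_I(\theta)}\ge e^{r^2/2-Cr}.
\]
Fix $r$ so large that $\pi(f\Psi)\ge4\delta$. By Lemma~\ref{lem:weak}, there is
a constant $\bar\delta>0$ such that $\pi(f)-q(f)\ge\delta$ whenever
$\delta\le\bar\delta$.

If $\delta>\bar\delta$, then \eqref{eq:split} gives
$q(f)\le\exp(\frac12r^2(1-\bar\delta/d)+Cr)$ for every $r$. For a second large
fixed value of $r$, we get $\pi(f)-q(f)\ge d\ge\delta$.

In both cases $r$ is a constant, so $q(f^2)+\pi(f^2)\le C$. Now (S3) gives
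$\KL(q\,\|\,\pi)\ge c\delta^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:opt} (Optimal Reference)}
\label{app:opt}
Write $\chi=\chi_T$, so that $\chi\ln T=1/(2\chi)$. Let $\|\cdot\|_\pi$ be the
norm of $L^2(\pi)$. In the next two lemmas $U$ ranges over a compact set of
positive definite matrices, and constants may depend on this set. Put
\[
Z(t)=(I+tU^{-1})^{-1},\qquad
\cF_t=ZU^{-1}(Z+Z\nabla^2g_Z\,Z)U^{-1}Z\,\big|_{Z=Z(t)},\qquad
k_t=\cS_{Z(t)}\cF_t .
\]
The pair $(X,Z(t)U^{-1}Y_t)$ has the same law as $(X,W_{Z(t)})$. By
\eqref{eq:tweedie} and \eqref{eq:Sprob},
\begin{equation}
k_t(x)=\E\bigl[\langle U^{-1}M(t)U^{-1},\,
(x-m(t))(x-m(t))^\top-M(t)\rangle\bigm|X=x\bigr].
\label{eq:k}
\end{equation}

\begin{lemma}[The error per unit of observation time]
\label{lem:k}
We have
\begin{enumerate}
\item[(i)] $\|k_t\|_\pi\le C(1+t)^{-3}$, and
$\|k_t-k_s\|_\pi\le C|t-s|^{1/2}$;
\item[(ii)] $\|t^3k_t-A_U\|_\pi\le Ct^{-1/2}$ for $t\ge1$;
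\item[(iii)] $2\int_0^\infty k_t\dd t=B_U$.
\end{enumerate}
Moreover, $J$ is continuous.
\end{lemma}

\begin{proof}
We have $\|Z(t)\|\le C/(1+t)$, so $\|\cF_t\|_{C^3}\le C(1+t)^{-3}$. The matrix
$Z(t)$ is Lipschitz in $t$. By \eqref{eq:gLip}, so is $\cF_t$ in the $C^3$ norm.
Now \eqref{eq:Sbound} and \eqref{eq:Sholder} give (i).

For $t\ge1$ we have $tZ(t)=U+O(1/t)$, so $\|t^3\cF_t-U\|_{C^3}\le C/t$.
Equation \eqref{eq:dual} at $Z=0$ shows that $\cS_0U=A_U$. So \eqref{eq:Sbound}
and \eqref{eq:Sholder} give (ii).

For (iii), condition on $X=x$, and let
$\ell(t)=(x-m(t))^\top U^{-1}(x-m(t))$. By (S2), for almost every $x$,
\[
\mathrm dm=MU^{-1}\bigl((x-m)\dd t+U^{1/2}\dd\beta_t\bigr).
\]
By \eqref{eq:tweedie}, $\|M(t)\|\le C/(1+t)$ and
$|m(t)-Z(t)U^{-1}Y_t|\le C/(1+t)$. So the stochastic integral in It\^o's formula
for $\ell$ is a martingale, and $\E[\ell(t)\mid X=x]\to0$ as $t\to\infty$. With
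all expectations conditional on $X=x$,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E\,\ell(t)
&=-2\,\E\bigl[(x-m)^\top U^{-1}MU^{-1}(x-m)\bigr]
+\E\tr\bigl((U^{-1}M)^2\bigr)\\
&=-2k_t(x)-\E\tr\bigl((U^{-1}M)^2\bigr).
\end{align*}
Integrating over $t\in[0,\infty)$ gives (iii).

For fixed $t$, the function $k_t$ depends continuously on $U$ in the norm
$\|\cdot\|_2$, by \eqref{eq:gLip}, \eqref{eq:Sbound} and \eqref{eq:Sholder}. By
(i), (iii) and dominated convergence, so does $B_U$. Since $A_U$ is linear in
$U$, the function $J$ is continuous.
\end{proof}

\begin{lemma}[The two ends of the uniform grid]
\label{lem:grid}
Let $V_i=(i/T)\chi U$. For all large $T$,
\[
\Bigl\|\,T\Psi-\frac{A_U+B_U}{2\chi}\Bigr\|_\pi\le C .
\]
\end{lemma}

\begin{proof}
All remainders that are functions of $x$ are measured in $\|\cdot\|_\pi$. Put
\[
\rho_i=\frac iT,\qquad t_i=\frac{1-\rho_i}{\chi\rho_i},\qquad
a_i=\frac1{(\chi T\rho_i^2)^2}\qquad(1\le i\le T).
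\]
Then $Z_i=Z(t_i)$. Take $T$ so large that $\chi\le1$ and $\chi\|U\|\le1$.

\textbf{Step 1 (a weighted sum of the $k_t$).} Work in an eigendirection of $U$
with eigenvalue $u$, and put $\psi_i=T-i+i\chi u\ge T\chi u$. By \eqref{eq:dz},
\[
z_i-z_{i-1}=\sqrt{a_i}\,\frac{z_i^2}{u}\,\frac{\psi_i}{\psi_{i-1}},
\qquad\frac{\psi_i}{\psi_{i-1}}=1+O\Bigl(\frac1{\chi T}\Bigr).
\]
By \eqref{eq:Ei}, $\cE_i=a_i\Theta_i\cF_{t_i}\Theta_i$ for constant symmetric
matrices $\Theta_i=I+O(1/(\chi T))$. Since $\rho_i(1+t_i)\ge1$, we have
$a_i(1+t_i)^{-3}\le1/(\chi^2Ti)$. So \eqref{eq:Sbound} and \eqref{eq:PsiS} give
\[
T\Psi=\sum_iTa_ik_{t_i}+O\Bigl(\frac{\ln T}{\chi^3T}\Bigr)
=\sum_iTa_ik_{t_i}+O(1).
\]

\textbf{Step 2 (the clean end).} For $i\le T/2$ we have $t_i\ge1$,
$t_i^{-1}\le2\rho_i$ and $Ta_it_i^{-3}=(\chi/i)(1-\rho_i)^{-3}$. By
Lemma~\ref{lem:k}(ii),
\[
\sum_{i\le T/2}Ta_ik_{t_i}=\chi\sum_{i\le T/2}\frac{A_U+O(\sqrt{\rho_i})}{i}
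=\chi\bigl(A_U\ln T+O(1)\bigr)=\frac{A_U}{2\chi}+O(1).
\]

\textbf{Step 3 (the observation end).} For $i>T/2$, the interval
$[t_i,t_{i-1}]$ has length $h_i=T/(\chi i(i-1))\le C/(\chi T)$. These intervals
partition $[0,t_*]$, where $1/\chi\le t_*\le2/\chi$. Also $\chi t_i<1$, and
\[
\chi Ta_i=h_i(1+\chi t_i)^2(1-1/i)=h_i\bigl(1+O(\chi(1+t_i))\bigr).
\]
Since $\sum_{i>T/2}h_i(1+t_i)^{-2}\le C$, Lemma~\ref{lem:k}(i) gives
\[
\chi\sum_{i>T/2}Ta_ik_{t_i}=\sum_{i>T/2}h_ik_{t_i}+O(\chi).
\]
By the same lemma, this Riemann sum differs from $\int_0^{t_*}k_t\dd t$ by
$O(\chi^{-1}(\chi T)^{-1/2})=O(\chi)$, and the integral over $[t_*,\infty)$ is
$O(\chi^2)$. By Lemma~\ref{lem:k}(iii),
$\sum_{i>T/2}Ta_ik_{t_i}=B_U/(2\chi)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a)} First apply Lemma~\ref{lem:grid} with $d=1$, $g=0$ and $U=u$. In
that case $\Psi$, $A_U$ and $B_U$ are the multiples of $x^2-1$ with coefficients
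$H_T(\chi u)$, $u$ and $1/u$. We recover the Gaussian expansion of \cite{prism}:
\begin{equation}
2\chi T\,H_T(\chi u)=u+u^{-1}+O(\chi),
\label{eq:Hasym}
\end{equation}
uniformly for $u$ in compact subsets of $(0,\infty)$.

In general $\delta=\sum_kH_T(\chi u_k)$, where the $u_k$ are the eigenvalues of
$U$. So $2\chi T\delta=\tr U+\tr U^{-1}+O(\chi)$, and $\delta\le\delta_*$ for
large $T$. Theorem~\ref{thm:law}(b) and Lemma~\ref{lem:grid} give
\[
\KL(q\,\|\,\pi)=\frac1{(2\chi T)^2}
\Bigl(\tfrac18\|A_U+B_U\|_\pi^2+O(\chi)+O(\delta^{1/4})\Bigr),
\]
uniformly in $x_1$. We have $(2\chi T)^{-2}=\ln T/(2T^2)$ and
$\delta^{1/4}=O(\chi)$. Averaging over $x_1$ proves the expansion. Letting
$T\to\infty$ in Theorem~\ref{thm:law}(a), with $U$ fixed, gives
$J(U)\ge c(\tr U+\tr U^{-1})^2$, where $c$ does not depend on $U$. Returning to
the original coordinates changes only this constant.

\textbf{(b)} By (a), $J$ attains a positive minimum $J^*$ on $\mathcal C$, say at
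$U^*$. Let $c$ be the constant of Theorem~\ref{thm:law}(a). Fix $K\ge2$ such
that $cK^2>J^*+1$ and such that $U^*$ belongs to the compact set
\[
\mathcal C_K=\{U\in\mathcal C:K^{-1}I\preceq U\preceq KI\}.
\]
For large $T$, equation \eqref{eq:Hasym} gives $H_T(\chi)<H_T(\chi K^{\pm1})$ and
$2\chi TH_T(\chi K^{\pm1})\ge K$. By Theorem~\ref{thm:unique}, it follows that
$2\chi TH_T(x)\ge K$ for every $x\notin[\chi/K,\chi K]$. So
Theorem~\ref{thm:law}(a) gives, for large $T$ and all
$U\in\mathcal C\setminus\mathcal C_K$,
\[
\cK_T(\chi U)\ge cK^2\,\frac{\ln T}{2T^2}>\cK_T(\chi U^*).
\]
We may therefore restrict the minimization to $\chi\,\mathcal C_K$.

For fixed noise, the output of \eqref{eq:w} is continuous in $V$. So $\cK_T$ is
lower semicontinuous, by (S3) and Fatou's lemma, and its minimum is attained.
The expansion in (a) is uniform on $\mathcal C_K$. This gives the optimal value
and the bound on $J(V_T^*/\chi)$. By compactness and continuity, every limit
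point of $V_T^*/\chi$ minimizes $J$ on $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:modes}]
Restricting $\ln\pi$ to a coordinate line shows that each $\pi_k$ satisfies (A)
with $d=1$. For a diagonal reference, the coordinates of the sampler are
independent, and KL is a sum over modes. We can therefore apply
Theorem~\ref{thm:main} to each mode separately. Its profile is
\[
J_k(u)=\tfrac18\|uA_k+u^{-1}B_k\|_2^2
=\tfrac14\bigl(\|A_k\|_2\|B_k\|_2+\langle A_k,B_k\rangle_2\bigr)
+\tfrac18\bigl(u\|A_k\|_2-u^{-1}\|B_k\|_2\bigr)^2 .
\]
The bound $J_k(u)\ge c(u+u^{-1})^2$ shows that both norms are positive. So the
unique minimizer is $u=\Pe_k$. At $u=v_k^*/\chi$ the last square is $O(\chi)$,
which gives $u=\Pe_k(1+O(\chi^{1/2}))$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:white} (White and Matched Noise)}
\label{app:white}
Let $\epsilon$ be a uniform random sign, independent of $\xi$. For
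$0\le\sigma\le1$ put $X_\sigma=\sqrt{1-\sigma^2}\,\epsilon+\sigma\xi$. This
variable has variance one. For $\sigma>0$ its density is proportional to
$e^{-x^2/(2\sigma^2)}\cosh(x\sqrt{1-\sigma^2}/\sigma^2)$, so it satisfies (A).
Let $A^\sigma,B^\sigma$ be its functions \eqref{eq:A}, \eqref{eq:B} at $U=1$, and
let $a(\sigma),b(\sigma)$ be their norms.

\begin{lemma}[Two narrow peaks]
\label{lem:peaks}
The functions $a$ and $b$ are continuous on $(0,1]$, and $a(1)=b(1)=\sqrt2$. As
$\sigma\to0$, we have $a(\sigma)\to\infty$ and $b(\sigma)\to0$.
\end{lemma}

\begin{proof}
The case $\sigma=1$ is Gaussian. The function $A^\sigma(x)$ is continuous in
$(\sigma,x)$, and it is $O(1+x^2)$ locally uniformly in $\sigma>0$. So $a$ is
continuous. For $\phi(x)=(x^2-1)^2$, integration by parts gives
\[
8=\E\,\phi''(X_\sigma)=\E[A^\sigma(X_\sigma)\phi(X_\sigma)]
\le a(\sigma)\,\|\phi(X_\sigma)\|_2 .
\]
The last norm tends to zero as $\sigma\to0$, so $a(\sigma)\to\infty$.

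For $b$, use the same $\epsilon,\xi,\beta$ for every $\sigma\in[0,1]$. For $t>0$
put
\[
\Xi_t^\sigma=M(t)\bigl((X_\sigma-m(t))^2-M(t)\bigr).
\]
The conditional moments of $X_\sigma$ given $Y_t=y$ are ratios of the quantities
$\E[X_\sigma^ne^{yX_\sigma-tX_\sigma^2/2}]$, which are continuous in $(\sigma,y)$.
So $\Xi_t^\sigma$ is almost surely continuous in $\sigma\in[0,1]$. Conditional
expectation is a contraction in $L^{16}$, so
\[
\|X_\sigma-m(t)\|_{16}\le2\min\{\|X_\sigma\|_{16},\|X_\sigma-Y_t/t\|_{16}\}
\le C\min\{1,t^{-1/2}\},
\]
with an absolute constant $C$. Hence $\|\Xi_t^\sigma\|_4\le C\min\{1,t^{-2}\}$.
By uniform integrability and dominated convergence, the map
\[
\sigma\longmapsto2\int_0^\infty\E[\Xi_t^\sigma\mid\epsilon,\xi]\dd t
\]
is continuous from $[0,1]$ to $L^2$. For $\sigma>0$ its value is
$B^\sigma(X_\sigma)$, by \eqref{eq:k} and Lemma~\ref{lem:k}(iii), which are affine
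invariant. For $\sigma=0$ the integrand is a function of $\epsilon$ alone. It
is even by symmetry and has mean zero, so it vanishes. Therefore
$b(\sigma)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:white}]
\textbf{(a)} By Lemma~\ref{lem:peaks}, the effective variance $(b/a)^{1/2}$ of
$X_\sigma$ takes every value in $(0,1]$. Multiplying a mode by $\sqrt{P_k}$
multiplies both its variance and its effective variance by $P_k$. Put
$\lambda=\min_kP_k/s_k$, and choose $\sigma_k$ so that $X_{\sigma_k}$ has
effective variance $\lambda s_k/P_k$. Independent modes distributed as
$\sqrt{P_k}X_{\sigma_k}$ then have variance $P_k$ and $\Pe_k=\lambda s_k$.

\textbf{(b)} Let the first mode be Gaussian with variance $(b/a)^{1/2}$, and let
the second be $X_\sigma$. The two effective variances agree. So the minimizer of
$J$ over diagonal matrices is a multiple of $I$, and Theorem~\ref{thm:main}
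gives the first limit. Put $s=\langle A^\sigma,B^\sigma\rangle_2$, so that
$|s|\le ab$. The minimum of $J$ over white references is
\[
J_{\mathrm{white}}=1+\tfrac14(ab+s)\le1+\tfrac12ab .
\]
For the matched references,
\[
J(u\Cov(\pi))=\tfrac18\bigl(u^2(2+a^2)+2(2+s)+u^{-2}(2+b^2)\bigr)
\ge\tfrac14(\sqrt2\,a-ab)
\]
for every $u>0$. By Theorem~\ref{thm:main}, for small $\sigma$ the second limit
is at least $(\sqrt2-b)/(4/a+2b)$. This tends to infinity as $\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kurtosis}]
Let $\He_n$ be the monic Hermite polynomials, and put
$G_n=\int G\,\He_n\dd\gamma=\int G^{(n)}\dd\gamma$. We write $\approx$ for equality
up to $O(\varepsilon^2)$, or up to $O(\varepsilon^2e^{C|x|})$ for functions of $x$.
Since $\pi/\gamma\approx1+\varepsilon(G-G_0)$, we have
\[
m(0)\approx\varepsilon G_1,\qquad P\approx1+\varepsilon G_2,\qquad
\kappa\approx\varepsilon G_4 .
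\]
Direct differentiation gives $A\approx\He_2+\varepsilon(G''-2xG')$.

Put $z=1/(1+t)$. The second derivative $g_z''$ equals
$\varepsilon\,G''*\N(0,z)+O(\varepsilon^2)$, uniformly in $z$ and in its argument.
By \eqref{eq:tweedie}, $M(t)=z+z^2g_z''(W_z)$. Substituting into \eqref{eq:B},
with $|\mathrm dt|=z^{-2}|\mathrm dz|$, gives
\[
B\approx\He_2-2\varepsilon G_1x
-2\varepsilon\int_0^1z\;\E\,G''\bigl((1-z)x+\sqrt{2z-z^2}\,\xi\bigr)\dd z .
\]
By Mehler's formula, the inner product in $L^2(\gamma)$ of the last expectation
with $\He_2$ is $(1-z)^2G_4$. We also have $\int_0^1z(1-z)^2\dd z=\frac1{12}$,
$\He_2^2=\He_4+4\He_2+2$ and $x\He_2=\He_3+2\He_1$. Therefore
\begin{align*}
\|A\|_2^2&\approx2+\varepsilon(G_4+4G_2)+2\varepsilon\bigl(G_4-2(G_4+2G_2)\bigr)
=2-\varepsilon(G_4+4G_2),\\
\|B\|_2^2&\approx2+\varepsilon(G_4+4G_2)-\tfrac13\varepsilon G_4
=2+\varepsilon(\tfrac23G_4+4G_2).
\end{align*}
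The fourth root of their ratio is
$\Pe\approx1+\varepsilon G_2+\frac5{24}\varepsilon G_4\approx P(1+\frac5{24}\kappa)$.
\end{proof}

\end{document}
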